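# Occupation-Oblivious Cloud Pricing: Counterexamples and a Short Proof of a Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Wu, Huang and Li proposed TOP, a posted-price mechanism for cloud jobs of unknown duration, and stated a sublinear regret bound for it. That theorem is false as stated, so it has no proof at full strength. Under its hypotheses TOP can have linear regret, and with multi-instance demands no posted-price mechanism meets the bound. We give a short, self-contained proof of a corrected theorem, assuming that no runtime exceeds the nominal length of the exploration phase. For single-instance demands it bounds the regret of TOP by the published leading term, a blocking term and a term for runtime variability. Neither added term can be deleted. The published bound follows when all runtimes are equal and not too short. A variant of TOP removes the variability term and handles bounded demands, at a cost that grows with the largest demand.**

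## I. INTRODUCTION

A provider that quotes one lump sum per job must learn both what users will pay and how quickly they return their machines. The mechanism TOP of Zhang *et al.* [1] learns both with upper confidence bounds. Consider one instance type with $C$ instances, $n$ users, $T$ time slots and per-instance budgets at most 1, and put $L=\ln n$. The main theorem of [1] (Theorem 2 there) asserts that the regret against the best fixed price is

$$O\big((TCL)^{2/3}+\sqrt{nL}\big). \tag{1}$$

Its hypotheses are that the mean runtime $\bar\tau$ and the largest demand $d^{max}$ satisfy

$$\bar\tau\le\max\{T,\theta T/2\},\qquad d^{max}\le (CL)^{2/3}T^{-1/3}, \tag{2}$$

where $\theta=(TCL)^{2/3}/n$. The argument passes through seven lemmas, most of them proved in a separate report. This paper starts from the following question:

*Can the guarantee be obtained by a direct argument?*

As stated it cannot be obtained at all, but a corrected guarantee has a short proof. Our contributions are as follows.

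▷ We show that (2) does not imply (1) (Theorem 2). TOP can have regret $\Omega(n)$ when (1) is $\tilde O(n^{2/3})$. Even with unit demands and unit runtimes it can have regret $\Omega(n^{5/6})$.

▷ For unit demands and runtimes in $[h,H]$ with $H\le\theta T$, we prove that TOP has regret
$$O\Big((TCL)^{2/3}+\frac{T\sqrt{CL}}{\bar\tau}+TC\Big(\frac1h-\frac1H\Big)\Big).$$
The same proof covers a variant without the last term, which extends to larger demands after rescaling (Theorem 1).

▷ The proof rests on two observations. Learning costs are summed by a geometric series, with no classification of prices by their gaps. Blocking is handled for all pricing rules at once by a summation by parts, with no auxiliary mechanism of unlimited capacity.

## II. RELATED WORK

**Pricing with limited supply.** The closest earlier work, apart from [1], is by Babaioff *et al.* [2], who sell a stock that is never replenished. The capped index, the geometric price grid and the two-thirds rate come from their analysis. So does the idea, used below, that optimism puts a floor under every posted price. The confidence radius is due to Kleinberg, Slivkins and Upfal [3]. Theorem 2(d) uses the lower bound of Kleinberg and Leighton [4].

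**Reusable resources.** Fluid benchmarks such as Lemma 1, and relative losses of order $C^{-1/2}$ from blocking, are standard [5], [6]. Jia, Shi and Shen [7] learn over a finite price set when service times are exponential and users queue. The survival-weighted sums in Lemma 2 are a discrete counterpart of the Volterra equation for loss systems in [8].

We know of no later proof or correction of the theorem in [1]. We have not consulted the report accompanying [1]. No lemma of [1] is used here.

## III. PROBLEM MODEL

Instance types do not interact and regret adds over them, so we fix one type. There are $n\ge3$ users, whose arrival slots are i.i.d. uniform on $\{1,\dots,T\}$. They are numbered so that $t_1\le\dots\le t_n$.

User $i$ has a budget $v_i$, a demand $d_i\le d^{max}\le C$ and a positive integer runtime $\tau_i\in[h,H]$ with mean $\bar\tau$. The pairs $(v_i,d_i)$ are i.i.d. with $v_i/d_i\le v^{max}$, and the runtimes are i.i.d. Arrivals, pairs and runtimes are mutually independent.

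A user offered the unit price $p$ buys if $pd_i\le v_i$. The job is then *admitted*, and it holds $d_i$ instances in slots $t_i,\dots,t_i+\tau_i-1$, as in Eq. (22) of [1]. At most $C$ instances may be held at once. Regret is the expected revenue of the best fixed price minus that of the mechanism.

**Normalization.** We count instances in units of $d^{max}$ and rescale money so that $v^{max}=1$. Thus $d_i\le1\le C$, and prices above 1 sell nothing. Table I uses these units.

**TABLE I: Notation**

| Symbol | Meaning |
|---|---|
| $D(p)$ | expected quantity bought by a user offered price $p$ |
| $y_i$, $s_i$ | quantity in use when user $i$ arrives; quantity sold to $i$ |
| $\mathcal O$ | set of users who receive an offer |
| $\delta$ | grid parameter $(TC)^{-1/3}L^{2/3}$ |
| $m$ | exploration length $\theta n=(TCL)^{2/3}=\delta TC=L^2/\delta^2$ |
| $b$ | sustainable sales per user, $\min\{1,TC/(n\bar\tau)\}$ |
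| $W$ | blocking term $T\sqrt{CL}/\bar\tau$ |

## IV. PRICING MECHANISM FOR PROFIT MAXIMIZATION

### A. Design Rationale

A busy instance serves about $T/\bar\tau$ jobs over the horizon. A fixed price $p$ therefore earns at most about $np\min\{b,D(p)\}$, and the mechanism maximizes an optimistic estimate of this quantity.

TOP estimates the service rate by $E[1/\tau]$. This exceeds the true rate $1/\bar\tau$ unless the runtime is constant. Our variant TOP⁺ estimates $1/\bar\tau$ directly. It also works in the normalized units, and makes an offer only when the largest possible demand would fit. The last rule keeps the demand samples unbiased. For unit demands, the rate estimate is the only difference between the two mechanisms.

### B. Pricing Mechanism

The price grid $\mathcal P$ is $\{\delta(1+\delta)^j:j\in\mathbb Z\}$, cut off at the largest per-instance budget. For $\delta\le1/2$ we use only two of its properties, which hold in normalized money:

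$$\sum_{p\in\mathcal P}p\le 2/\delta,\qquad \mathcal P\cap[p-\delta,p]\ne\emptyset\ \text{ for all }p\in[\delta,1]. \tag{3}$$

Both also hold for the grid restricted to $[\delta,1]$.

Fix $\alpha$ with $16L\le\alpha=O(L)$; in [1] the constant is unspecified. Given $N$ observations with average $\hat x$, taken to be $0$ if $N=0$, put
$$\mathrm{ucb}=\hat x+a+\sqrt{a\hat x},\qquad a=\alpha/(N+1).$$
Let $U_i(p)$ be the ucb of the quantities sold in all offers of $p$ before user $i$. Job $j$ is *recorded* for user $i$ if it was admitted and $t_j+\tau_j<t_i$. The rate estimate $\gamma_i$ is defined as follows.

- **TOP:** $\gamma_i$ is the ucb of the values $1/\tau_j$ over recorded jobs.
- **TOP⁺:** $\gamma_i=1$ until the first $\lceil m\rceil$ admitted jobs are all recorded. From then on $\gamma_i=1/\hat\tau$, where $\hat\tau$ is their average runtime.

> **Algorithm 1** (TOP for unit demands, and TOP⁺). When user $i$ arrives:
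> 1. If $y_i>C-1$, the user is *blocked* and gets no offer.
> 2. Otherwise, if $i\le m$, offer $p_i=0$.
> 3. Otherwise put $b_i=TC\gamma_i/n$, and offer a price $p_i\in\mathcal P$ that maximizes the index $p\min\{b_i,U_i(p)\}$.

Given the arrival times, the offer to $i$ depends only on the data of earlier users. Two consequences will be used freely.

- The expected revenue is $E\sum_{i\in\mathcal O}p_iD(p_i)$.
- The successive quantities sold at a given price form an i.i.d. sequence, and so do the runtimes of successive admitted jobs. We extend these sequences with fresh samples when they end.

## V. THEORETICAL ANALYSIS

Throughout this section assume $H\le\theta T$, that is, $nH/T\le m$. We may also assume $\delta\le1/2$, since otherwise every policy earns at most $TC\le2m$.

We need one form of the Chernoff bound. Let $X$ be a sum of adapted $[0,1]$-valued variables, and let $\bar X$ be the sum of their conditional means. For fixed $\lambda\in(0,1]$, with probability at least $1-2/n^2$,

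$$|X-\bar X|\le\lambda\bar X+2L/\lambda. \tag{4}$$

Indeed, $e^{\sigma x}\le1+(\sigma+\sigma^2)x$ for $|\sigma|\le1$ and $x\in[0,1]$. Hence $E\exp(\sigma(X-\bar X)-\sigma^2\bar X)\le1$, and Markov's inequality with $\sigma=\pm\lambda$ gives (4).

The proof has three parts: (1) what a fixed price can earn, (2) what blocking costs, and (3) what learning costs.

**(1) The benchmark**

Let $p^*\in\mathcal P$ maximize $p\min\{b,D(p)\}$, and let $u\le b$ be the maximum value.

**Lemma 1.** *Every policy sells at most $TC/\bar\tau+m$ in expectation. Every fixed price earns at most $nu+2m$ in expectation.*

*Proof.* Jobs arriving by slot $T-H$ end within the horizon, so $\sum s_i\tau_i\le TC$ over these jobs. Since $\tau_i$ is independent of $(s_i,t_i)$, their expected total quantity is at most $TC/\bar\tau$. The expected number of other users is at most $nH/T\le m$.

A fixed price $p\le1$ also sells at most $nD(p)$, so it earns at most $np\min\{b,D(p)\}+m$. The function $D$ is nonincreasing. By (3), rounding $p$ down to the grid, or to zero if $p<\delta$, lowers the first term by at most $\delta nb\le m$. □

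**(2) The cost of blocking**

Put $z_i=\max\{b,D(p_i)\}$ for $i\in\mathcal O$, and $z_i=0$ for blocked users. The next lemma says that the average of the $z_i$ is nearly $b$ or more, however prices are chosen.

**Lemma 2.** *Let $\epsilon=\sqrt{L/C}$. Consider any pricing rule that depends only on the arrival times and the data of earlier users, and that blocks as in step 1. With probability at least $1-4/n$,*
$$\sum_{i=1}^n z_i\ge(1-8\epsilon)nb.$$

*Proof.* Assume $\epsilon<1/8$. For $j\le i$ let $g_{ij}=\Pr(\tau>t_i-t_j)$, where $\tau$ is a fresh runtime and the arrival times are held fixed. These weights are nondecreasing in $j$, and $g_{ii}=1$. We apply (4) twice for each user, with $\lambda=\epsilon$. Note that $2L/\epsilon=2\epsilon C$ and $\epsilon C\ge1$.

First condition on the arrival times. In $y_i=\sum_{j<i}s_j\mathbb 1(\tau_j>t_i-t_j)$, the $j$-th term has conditional mean at most $g_{ij}z_j$. So

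$$y_i\le(1+\epsilon)\sum_{j\le i}g_{ij}z_j+2\epsilon C. \tag{5}$$

Next label the users before sorting, and condition on one user's arrival slot $t$. Each other user, arriving in slot $t'$, contributes an independent term $b\,\mathbb 1(t'\le t)\Pr(\tau>t-t')\in[0,1]$ of mean at most $b\bar\tau/T$. These means total at most $C$. Adding the user's own term gives

$$b\sum_{j\le i}g_{ij}\le(1+3\epsilon)C+1\le(1+4\epsilon)C. \tag{6}$$

With probability at least $1-4/n$, both (5) and (6) hold for all $i$.

Put $x_j=(1-8\epsilon)b-z_j$ and $S_i=x_1+\dots+x_i$, with $S_0=0$. We prove $S_i\le0$ by induction. If $i\in\mathcal O$, then $x_i\le0$ and we are done.

If $i$ is blocked, then $y_i>(1-\epsilon)C$, so (5) gives $\sum_{j\le i} g_{ij}z_j\ge(1-4\epsilon)C$. Since $(1-8\epsilon)(1+4\epsilon)\le1-4\epsilon$, (6) now gives $\sum_{j\le i} g_{ij}x_j\le0$. Summing by parts,
$$S_i=\sum_{j\le i}g_{ij}x_j+\sum_{j<i}(g_{i,j+1}-g_{ij})S_j\le0 .$$
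The lemma is the case $i=n$. □

**(3) The cost of learning**

For $i\in\mathcal O$ with $i>m$, define the overestimate
$$e_i=p_i\big[(1-2\delta)U_i(p_i)-D(p_i)\big]^+ .$$

**Lemma 3.** *With probability at least $1-2/n$, we have $U_i(p^*)\ge D(p^*)$ for all $i$. Moreover, $E\sum_i e_i=O(m)$.*

*Proof.* Fix a price with $D=D(p)$. Let $\hat D$ and $U$ be its average and ucb after $N$ offers, and let $a=\alpha/(N+1)$.

For the first claim, we check that $D-\hat D\le\sqrt{aD}$. This is trivial if $D\le a$, which includes the case $N=0$. Otherwise $D>a\ge8L/N$, and (4) with $\lambda=\sqrt{2L/(ND)}$ gives $D-\hat D\le\sqrt{8LD/N}\le\sqrt{aD}$. Solving the quadratic inequality gives $\sqrt D\le\sqrt a+\sqrt{\hat D}$, and hence $D\le\hat D+\sqrt{aD}\le U$. Take a union bound over $N<n$ at the price $p^*$.

For the second claim, $\sqrt{a\hat D}\le\delta\hat D+a/(4\delta)$ and $(1-2\delta)(1+\delta)^2\le1$ imply
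$$[(1-2\delta)U-D]^+\le[\hat D-(1+\delta)D]^++\frac{5a}{4\delta}.$$
The first term on the right vanishes if $N=0$ or $D=0$. Otherwise it is at most $(\hat D-D)^2/(4\delta D)$, because $[w-c]^+\le w^2/(4c)$ for $c>0$. As $\hat D$ has variance at most $D/N$, this term has mean at most $1/(4\delta N)\le a/(2\delta)$.

Each pair $(p,N)$ occurs for at most one user. Therefore, by (3),
$$E\sum_i e_i\le\sum_{p\in\mathcal P}p\sum_{N=0}^{n-1}\frac{2\alpha}{\delta(N+1)}\le\frac{4\alpha(1+L)}{\delta^2}=O(m).\qquad\square$$

Call user $i$ *early* if fewer than $m$ jobs were admitted in slots before $t_i-H$. For a user who is not early, the first $\lceil m\rceil$ admitted jobs are all recorded. Put $\omega=1/h-1/H$, and for a large enough constant $c$ put
$$\kappa=\bar\tau(\omega+c\delta)\ \text{ for TOP},\qquad \kappa=6\sqrt{LT/(n\bar\tau)}\ \text{ for TOP}^+ .$$

**Lemma 4.** *The expected number of admitted early users is $O(m)$. If $\kappa\le1/2$, then with probability at least $1-2/n$, every user has $\gamma_i\bar\tau\ge1-\kappa$, and every user who is not early has $\gamma_i\bar\tau\le1+\kappa$.*

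*Proof.* An admitted early user is either among the first $\lceil m\rceil$ admitted, or arrives at most $H$ slots after the last of these. Given one user's arrival slot, the number of other arrivals in that slot and the next $H$ is binomial with mean at most $2m$. By (4) with $\lambda=1$, with probability at least $1-2/n$ none of these $n$ counts exceeds $4m+2L=O(m)$. The failure event adds at most 2 to the expectation.

For TOP, $\gamma_i=\alpha\ge1$ while no job is recorded. Afterwards the average of the $1/\tau_j$ lies in $[1/H,1/h]$, so it is within $\omega$ of $1/\bar\tau$. If $i$ is not early, then $a\le\alpha/m=O(\delta^2)$, so the ucb exceeds that average by $O(\delta)$.

For TOP⁺, the initial value $1$ is at least $1/\bar\tau$. Apply (4) to $X=\lceil m\rceil\hat\tau/H$ with $\lambda=\kappa/6$. Since $\bar X\ge n\bar\tau/T=L/\lambda^2$, we get $|\hat\tau/\bar\tau-1|\le\kappa/2$. Hence $|\bar\tau/\hat\tau-1|\le\kappa$. □

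We state the result in the original units, for $K$ types indexed by $k$.

**Theorem 1** (Corrected regret bound)**.** *Suppose $H_k\le\theta_kT$ for every $k$, where $\theta_k$ is the exploration fraction of the mechanism in question.*

*(a) If every job demands one instance, then TOP, with $\theta_k=(TC_kL_k)^{2/3}/n_k$, has regret*
$$O\Big(\sum_k v_k^{max}\Big[(TC_kL_k)^{2/3}+\frac{T\sqrt{C_kL_k}}{\bar\tau_k}+TC_k\Big(\frac1{h_k}-\frac1{H_k}\Big)\Big]\Big).$$

*(b) If demands are at most a known $d_k^{max}\le C_k$, then TOP⁺, with $\theta_k=(TC_kL_k/d_k^{max})^{2/3}/n_k$, has regret*
$$O\Big(\sum_k v_k^{max}\Big[(d_k^{max})^{1/3}(TC_kL_k)^{2/3}+\frac{T\sqrt{d_k^{max}C_kL_k}}{\bar\tau_k}\Big]\Big).$$

*Proof.* We show that one normalized type has regret $O(m+W+\kappa nb)$. If $\kappa>1/2$, this follows from Lemma 1, so let $\kappa\le1/2$. Put
$$\beta=(1-2\delta)(1-2\kappa)\,u/b\in[0,1].$$

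The events of Lemmas 2–4 hold together with probability at least $1-8/n$. Suppose they hold, and let $i\in\mathcal O$ with $i>m$. Comparing the index of $p_i$ with that of $p^*$ gives

$$p_i\min\{b_i,U_i(p_i)\}\ge(1-\kappa)u. \tag{7}$$

We claim that

$$p_iD(p_i)+e_i+D(p_i)\mathbb 1(i\text{ is early})\ge\beta z_i. \tag{8}$$

- If $D(p_i)\le b$, then $z_i=b$. By (7), $p_iD(p_i)+e_i\ge(1-2\delta)p_iU_i(p_i)\ge\beta b$.
- If $D(p_i)>b$ and $i$ is early, the third term of (8) equals $z_i$.
- If $D(p_i)>b$ and $i$ is not early, then $b<1$, so $b_i\le(1+\kappa)b$. Now (7) gives $p_i\ge(1-2\kappa)u/b\ge\beta$, and $z_i=D(p_i)$.

Sum (8) over these users, and use $\beta z_i\le1$ for $i\le m$. Lemma 2 bounds the right side from below. The left side is nonnegative on every outcome, and by Lemmas 3 and 4 its second and third terms have expected total $O(m)$. Hence the expected revenue is at least
$$nu-(8\epsilon+2\delta+2\kappa)nb-8-O(m).$$
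Since $\epsilon nb\le W$ and $\delta nb\le m$, Lemma 1 gives regret $O(m+W+\kappa nb)$.

For TOP, $nb\le TC/\bar\tau$ gives $\kappa nb\le TC\omega+cm$. For TOP⁺, $nb\le\sqrt{nTC/\bar\tau}$ gives $\kappa nb\le6W$. To restore the units, replace $C$ by $C_k/d_k^{max}$ and multiply by $v_k^{max}d_k^{max}$. Then sum over $k$. □

In particular, suppose that demands are unit and that $\bar\tau\ge T^{1/3}(CL)^{-1/6}$ and $H\le\theta T$. Then $W\le m$, so the published bound (1) holds, even without the term $\sqrt{nL}$. It holds for TOP when the runtime is constant, and for TOP⁺ with any such runtime distribution.

## VI. PERFORMANCE ON HARD INSTANCES

**Theorem 2** (Counterexamples)**.** *Each of the following families has one type, has $v^{max}=1$, and satisfies (2) when its parameters are large.*

| | Size | Demand | Runtime | Bound (1) | Regret for suitable budgets |
|---|---|---|---|---|---|
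| (a) | $T=C$, $n=C^2$ | $1$ | $1$ or $39$, equally likely | $\tilde O(n^{2/3})$ | $\Omega(n)$ for TOP |
| (b) | $T=C^2$, $n=C^3$ | $1$ | $1$ | $\tilde O(n^{2/3})$ | $\Omega(n^{5/6})$ for TOP |
| (c) | $T=1$, $n=20C$ | $1$ | $1$ | $\tilde O(n^{2/3})$ | $\Omega(n)$ for TOP |
| (d) | $T=r$, $C=r^3$, $n=r^3/2$, $r$ even | $r$ | $1$ | $\tilde O(r^{8/3})$ | $\Omega(r^3)$ for every posted-price mechanism |

The hypotheses and the bounds (1) are checked by substitution. In (a), (b) and (d) we even have $H\le\min\{T,\theta T/2\}$, so replacing the maximum in (2) by a minimum does not save the theorem.

### A. Setup

In (a)–(c), each budget is $1$ with probability $q$ and $1/2$ otherwise. Call a price *high* if it exceeds $1/2$. The grid has $O(1/\delta)$ high prices.

By (3), the grid contains a price in $[1/2-\delta,1/2]$. Every user accepts that price, so its ucb is always at least 1. Its index is therefore at least $(1/2-\delta)\min\{1,b_i\}$.

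Fix $\Delta\in(0,1)$, and consider a high price offered $N\ge L^2/\Delta^2$ times. By Hoeffding's inequality, its average exceeds $q+\Delta/2$ with probability at most $e^{-L^2/2}$. Its ucb exceeds its average by $O(\Delta/\sqrt L)$. Take a union bound over $N$ and over high prices. With probability $1-o(1/n)$, every such price has index below $q+\Delta$, and consequently:

> (∗) Among users with $(1/2-\delta)\min\{1,b_i\}\ge q+\Delta$, only $O(L^2/(\delta\Delta^2))$ are offered a high price.

### B. Lower Bounds for TOP

*Proof of (a).* Take $q=\Delta=1/20$. Here $\bar\tau=20$, $b=1/20$ and $b_i=\gamma_i$.

Let $J_i$ be the set of jobs admitted before slot $t_i-1$. It contains every recorded job, and each of its jobs of runtime 1 is recorded. So $\gamma_i$ is at least the fraction of jobs in $J_i$ with runtime 1.

The set $J_i$ is an initial segment of the admitted jobs. By Hoeffding's inequality, with probability $1-o(1/n)$ this fraction is at least $1/4$ whenever $|J_i|\ge L^2$. Thus (∗) applies to all such users. At most $L^2+2C$ sales go to other users. Hence the expected number of sales at high prices is $o(n)$.

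By Lemma 1, TOP sells at most $n/20+o(n)$ in expectation, so it earns at most $n/40+o(n)$. The fixed price 1 has $D(1)=b$, so its expected revenue is $E\sum z_i$. By Lemma 2 this is at least $n/20-o(n)$. The regret is at least $n/40-o(n)$. □

*Proof of (b).* Take $\Delta=1/(20\sqrt C)$ and $q=1/2-2\Delta$. We have $b_i=\gamma_i\ge1$ and $\delta=L^{2/3}/C\le\Delta$. By (∗), only $O(C^2L^2)$ users see a high price.

The number $Z$ of arrivals in a slot is binomial with mean $C$ and variance $C(1-1/T)$. By the central limit theorem and Fatou's lemma, $E[C-Z]^+\ge0.39\sqrt C$ for large $C$. A slot has at most $\min\{Z,C\}$ sales, so TOP earns at most
$$n/2-0.195\,T\sqrt C+O(C^2L^2).$$

At price 1, the number of willing buyers in a slot has mean at most $C/2$. It exceeds $C$ with probability $e^{-\Omega(C)}$. So price 1 earns $qn-o(1)=n/2-0.1\,T\sqrt C-o(1)$. The regret is $\Omega(T\sqrt C)=\Omega(n^{5/6})$. □

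*Proof of (c).* Take $q=\Delta=1/20$. No job is ever recorded, so $b_i=\alpha/20\ge1/4$. By (∗), TOP earns at most $C/2+o(C)$. At price 1, the number of willing buyers is binomial with mean $C$, so that price earns $C-O(\sqrt C)$. □

### C. A Lower Bound for Every Mechanism

We use the following result of Kleinberg and Leighton [4]; see also [2]. There is a constant $c_0>0$ such that, for all large $n$, the following holds. Every posted-price strategy with unlimited supply and $n$ buyers, observing only acceptance or rejection, has expected regret at least $c_0n^{2/3}$ against the best fixed price, for some distribution of i.i.d. values in $[0,1]$.

*Proof of (d).* A slot has room for $r^2$ jobs and receives $r^2/2$ users on average. So a fixed price loses only $o(1)$ in expectation to blocking.

A seller with unlimited supply can simulate any of our mechanisms by drawing the arrival times itself, and it earns at least as much as the mechanism. Each sale consists of $r$ instances. For some distribution of per-instance budgets, the regret is therefore at least $c_0rn^{2/3}-o(1)=\Omega(r^3)$. □

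**Discussion.** Family (a) shows that the variability term in Theorem 1(a) cannot be deleted, and family (b) attains the blocking term up to a factor $\sqrt L$. Family (c) shows that the runtime hypothesis cannot be relaxed to the one in (2). On family (d), Theorem 1(b) gives $O(r^3L^{2/3})$, which is optimal up to the logarithmic factor.

Family (a) also locates a faulty step in [1]. The sketch of Lemma 7 there treats a saturated system as one that sells about $TC\,E[1/\tau]$ instances. In (a) this quantity exceeds $n/2$, while no policy sells more than $n/20+o(n)$ in expectation.

## VII. CONCLUSION

The regret bound stated for TOP in [1] does not follow from its hypotheses. When runtimes are at most $\theta T$, a corrected bound follows from four elementary lemmas. It covers TOP with unit demands and TOP⁺ with bounded demands. We do not know how far the almost-sure bound on runtimes can be weakened, or whether a different mechanism can avoid the blocking term.
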